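# Sharp Sample Complexity of One-Hidden-Layer ReLU Generators in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative networks turn Gaussian noise into high dimensional data, and the laws they produce usually have no density. We ask how many observations are needed to learn such a law in total variation. The teacher has one hidden layer of $N$ ReLU units, latent dimension $r\le N$, output dimension $d$ and arbitrary real weights. We show that the sample complexity is $\tilde\Theta(Nr\min\{r,d\}/\varepsilon^2)$. More precisely, for $r\ge5$ the minimax risk from $n$ observations is of order $\{Nr\min\{r,d\}\log(eN/r)/n\}^{1/2}\wedge1$ whenever $n\le(eN/r)^{\min\{r,d\}}$. For larger $n$ our bounds differ by at most a factor $\sqrt{\log n}$. The estimator is a network of the teacher's size and tolerates misspecification. The output dimension stops mattering once it exceeds the latent dimension. As a result, architectures with the same number $W$ of weights can require about $W^{1/2}$, $W$ or $W^{3/2}$ observations.

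## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) and variational autoencoders (Kingma and Welling, 2014) model data as the image of a Gaussian vector under a neural network. The output may have far more coordinates than the latent vector. Its law is then concentrated on an unknown low dimensional set. No measure dominates the model, and an arbitrarily small change of the weights can move the law to total variation distance one. Arguments that cover the parameter space therefore give no guarantee in total variation, even for bounded weights.

We study the teacher-student version of this problem for the simplest generator with a hidden layer,
$$Y=V\sigma(AZ+b)+c\in\mathbb R^d,\qquad Z\sim\mathcal N(0,I_r),$$
where $\sigma$ is the ReLU and there are $N\ge r$ hidden units. The student sees independent copies of $Y$. It sees neither $Z$ nor the hidden units, and nothing is assumed about the weights. We know of no published result that determines the sample complexity of this model.

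There are two natural guesses. One is the number of weights, about $N(r+d)$. The other multiplies this by the logarithm of the number of linear pieces, which gives $Nr(r\vee d)\log(eN/r)$. Both are wrong in general. The correct quantity is
$$\mathsf D=\mathsf D(N,r,d):=N\,r\,(r\wedge d)\log(eN/r).$$
We prove an upper bound of order $\{(\mathsf D+Nr\log n)/n\}^{1/2}$ on the minimax risk and, for $r\ge5$, a lower bound of order $(\mathsf D/n)^{1/2}\wedge1$.

Two arguments replace $r\vee d$ by $r\wedge d$. When $d$ is large, we average a minimum distance criterion over random projections to $\mathbb R^{r+1}$. When $d$ is small, we show that only $O(Nd)$ real parameters need to be kept exactly. After a suitable change of basis the others can be rounded, however ill-conditioned the teacher is. For the lower bound, we build a teacher in which each of about $N(r\wedge d)$ output weights carries about $r\log(eN/r)$ bits that are hard to learn.

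**Existing Works.** Wu, Dimakis and Sanghavi (2019) learn the law of $\sigma(AZ+b)$, in which all units are observed. For square invertible $A$ and $b\ge0$ they use $\tilde O(\kappa^2d^2/\varepsilon^2)$ observations, where $\kappa$ is the condition number of $AA^\top$. Jalal et al. (2023) learn a conditional one-layer model. They extend their result to deep generators, with a near-linear number of observations, provided the internal activations are revealed. Our lower bound shows that a bound near-linear in the number of weights is impossible in our model. Bai, Ma and Risteski (2019) and Liang (2021) obtain parametric rates under invertibility or injectivity assumptions. Chae et al. (2023) allow singular laws but use the Wasserstein distance. Chen, Li and Li (2022) study the same model as we do and rule out efficient statistical query algorithms. Their result concerns computation and does not determine the number of observations needed.

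Our proofs use several earlier ideas. The estimator is a minimum distance estimator in the sense of Yatracos (1985). Hu, Shang and Cheng (2020) control sets defined by ReLU networks by counting linear pieces and vertices, without reference to the size of the weights. We use such counts to bound degrees of polynomials and then apply the method of Goldberg and Jerrum (1995), so that only the logarithms of the counts appear. Kupavskii (2020) counts signs of determinants in a similar way for polytopes. Treating the gates separately from the linear part is due to Fiat, Malach and Shalev-Shwartz (2019). Rounding in an adapted basis appears in the Gaussian compression scheme of Ashtiani et al. (2020), and our basis is a barycentric spanner (Awerbuch and Kleinberg, 2008). Almost sure injectivity of generic projections is known in greater generality (Barański, Gutman and Śpiewak, 2020). Storing many bits in one weight is a standard device in VC lower bounds (Bartlett, Maiorov and Meir, 1998). Translates of a fixed polytope play a similar role in the recent preprint arXiv:2612.18511.

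**Notations.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. The value of $C$ may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Put $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $[m]=\{1,\dots,m\}$. Vector norms are Euclidean and matrix norms are operator norms. The standard Gaussian law on $\mathbb R^r$ is $\gamma$, the image of a measure $\mu$ under $g$ is $g_\#\mu$, and $\mathbb I$ denotes an indicator. A flat is an affine subspace.

## 2. Preliminary

### 2.1 Neural Network Setup

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. Define $\mathcal P_{N,r,d}$ to be the set of laws $g_\#\gamma$, where
$$g(z)=V\sigma(Az+b)+c,\qquad A\in\mathbb R^{N\times r},\quad b\in\mathbb R^N,\quad V\in\mathbb R^{d\times N},\quad c\in\mathbb R^d .$$
The law of $AZ$ depends only on $AA^\top$, so $\mathcal P_{N,r,d}=\mathcal P_{N,N,d}$ for $r>N$. We therefore assume $r\le N$.

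We may also assume that each row $a_i$ of $A$ has norm one. Nonzero rows can be normalized by positive homogeneity. A unit with $a_i=0$ can be absorbed into $c$ and replaced by a unit with zero output weights.

The *pattern* of $z$ is $\alpha(z)=(\mathbb I\{a_i\cdot z+b_i>0\})_{i\le N}$. With $D_\alpha=\operatorname{diag}(\alpha)$,
$$g(z)=VD_{\alpha(z)}(Az+b)+c. \tag{1}$$

### 2.2 Distribution Estimation

We observe independent $Y_1,\dots,Y_n$ with law $P^*$ and empirical measure $P_n$. The loss is $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$, and the minimax risk is
$$\mathcal R_n(N,r,d)=\inf_{\hat P}\ \sup_{P^*\in\mathcal P_{N,r,d}}\mathbb E\,\mathrm{TV}(\hat P,P^*).$$
Risks are outer expectations, so no measurable selection is needed. All classes of sets below are finite unions of families that are jointly Borel in the point and a Euclidean parameter. Suprema over them are thus universally measurable.

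We use four standard facts.

* **(F1)** The number of sign vectors in $\{-,0,+\}^m$ taken by $m\ge1$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^p$ is at most $(8e\Delta m)^p$ (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1).
* **(F2)** If a real matrix $H$ has full column rank, the signs of its maximal minors determine the set of sign vectors of $Hv$, as $v$ ranges over all vectors (Björner et al., 1999, Chapter 3).
* **(F3)** If $\mathcal S$ has VC dimension at most $v\ge1$, then $\mathbb E\sup_{S\in\mathcal S}|P_n(S)-P^*(S)|\lesssim\sqrt{v/n}$ for every $P^*$ (Devroye and Lugosi, 2001, Chapters 3 and 4).
* **(F4)** Suppose $m\ge2$ laws have pairwise Kullback–Leibler divergences at most $\delta$. Then every test between them based on $n$ observations has average error probability at least $1-(n\delta+\log2)/\log m$ (Fano's inequality; see Yu, 1997).

## 3. Teacher-Student Framework for Generative Models

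### 3.1 Training with Minimum Distance

Put $k=d\wedge(r+1)$. If $k=d$, let $\Pi$ be the identity. Otherwise let $\Pi$ be a $k\times d$ matrix of independent standard Gaussians. In Section 3.2 we construct a class $\mathcal S$ of subsets of $\mathbb R^k$ that depends only on $N,r,k,n$. For a finite signed measure $\nu$ on $\mathbb R^d$, define the seminorm
$$\|\nu\|_{\mathcal S}=\mathbb E_\Pi\sup_{S\in\mathcal S}|\nu(\Pi^{-1}S)|.$$
The student is any $\hat P\in\mathcal P_{N,r,d}$ such that
$$\|\hat P-P_n\|_{\mathcal S}\le\inf_{P\in\mathcal P_{N,r,d}}\|P-P_n\|_{\mathcal S}+1/n. \tag{2}$$

The first theorem does not require the data to come from a teacher.

**Theorem 3.1.** *For all $1\le r\le N$, $d\ge1$, $n\ge2$ and every law $P^*$ on $\mathbb R^d$,*
$$\mathbb E\,\mathrm{TV}(\hat P,P^*)\le3\inf_{P\in\mathcal P_{N,r,d}}\mathrm{TV}(P,P^*)+C\sqrt{\frac{\mathsf D+Nr\log n}{n}}.$$

No estimator, whether or not it is a network, can improve on the term $\mathsf D$.

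**Theorem 3.2.** *For all $5\le r\le N$, $d\ge1$ and $n\ge1$,*
$$\mathcal R_n(N,r,d)\gtrsim\sqrt{\mathsf D/n}\wedge1.$$

Since $Nr\log n\le\mathsf D$ when $n\le(eN/r)^{r\wedge d}$, the two theorems give the following.

**Corollary 3.3.** *Let $5\le r\le N$. If $n\le(eN/r)^{r\wedge d}$, then $\mathcal R_n\asymp\sqrt{\mathsf D/n}\wedge1$. For every $\varepsilon$ below an absolute constant, the least sample size $n(\varepsilon)$ with minimax risk at most $\varepsilon$ satisfies*
$$\frac{\mathsf D}{\varepsilon^2}\lesssim n(\varepsilon)\lesssim\frac{\mathsf D+Nr\log(N/\varepsilon)}{\varepsilon^2}.$$

The three architectures below all have of order $N^2$ weights.

| Latent dimension $r$ | Output dimension $d$ | Sample complexity |
|---|---|---|
| $5$ | $N$ | $\tilde\Theta(N/\varepsilon^2)$ |
| $N$ | $1$ | $\tilde\Theta(N^2/\varepsilon^2)$ |
| $N$ | $N$ | $\Theta(N^3/\varepsilon^2)$ for $\varepsilon\ge e^{-N}$ |

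**Remark 3.4 (Bounded Weights).** Replacing $(A,b,V,c)$ by $(tA,tb,tV,t^2c)$ with $t>0$ multiplies the output by $t^2$, which preserves total variation. The proof of Theorem 3.2 for $N\ge160$ uses finitely many teachers, and two suffice for smaller $N$. The theorem therefore remains true if all weights must lie in $[-1,1]$.

### 3.2 Proof of Theorem 3.1

The bound is trivial for $n<N$, so assume $n\ge N$. Put
$$T=Nn,\qquad p=5kN,\qquad \Xi=\binom{N+4r+2}{r+1}.$$
Then $T\ge2$, $\Xi\ge N+4r+2$ and $\log\Xi\lesssim r\log(eN/r)$. The complement of $N$ hyperplanes in $\mathbb R^r$ has at most $\sum_{j\le r}\binom Nj\le\Xi$ connected components, which we call *cells*.

The first lemma removes the dependence on a large output dimension.

**Lemma 3.5.** *For any $P,P'\in\mathcal P_{N,r,d}$, almost surely $\mathrm{TV}(\Pi_\#P,\Pi_\#P')=\mathrm{TV}(P,P')$.*

*Proof.* Assume $k=r+1<d$, as otherwise $\Pi$ is the identity. By (1), both laws are carried by a finite union $U$ of flats of dimension at most $r$. Fix $y\in U$. For each of these flats $F$, the linear span of $F-y$ has dimension at most $r+1$, so $\Pi$ is almost surely injective on it. Hence $y$ almost surely belongs to
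$$U_\Pi=\{y\in U:\ \Pi y'\ne\Pi y\text{ for all }y'\in U\setminus\{y\}\}.$$
This condition is semialgebraic in $(y,\Pi)$, and so Borel. By Fubini's theorem, $P(U_\Pi)=P'(U_\Pi)=1$ for almost every $\Pi$. Such a $\Pi$ is injective on a Borel set that carries both laws, and therefore preserves their distance. ∎

Next we reduce the number of real parameters from about $Nr$ to $p$. A *template* consists of $N$ fixed hyperplanes in $\mathbb R^r$ and, for each of their cells $R$, a matrix $B_R(\theta)\in\mathbb R^{k\times r}$ and a vector $c_R(\theta)\in\mathbb R^k$. The entries of both are polynomials of degree at most $2N$ in $\theta\in\mathbb R^p$. The *members* of the template are the maps, defined almost everywhere,
$$h_\theta(z)=B_R(\theta)z+c_R(\theta),\qquad z\in R .$$

**Lemma 3.6.** *There is a set $\mathfrak F$ of templates, with $\log|\mathfrak F|\lesssim Nr\log n$, such that every $Q\in\mathcal P_{N,r,k}$ satisfies $\mathrm{TV}(Q,h_\#\gamma)\le3/n$ for some member $h$ of a template in $\mathfrak F$.*

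*Proof.* Let $Q=g_\#\gamma$ with $g$ as in (1). Put $\eta=T^{-7}$. To *round* a number means to replace it by a nearest point of $\eta\mathbb Z\cap[-2T,2T]$. Matrices are rounded entrywise.

*Step 1: the gates.* Round $(A,b)$ to $(\bar A,\bar b)$. Let $\Sigma\subset\{0,1\}^N$ be the set of patterns of the cells of the hyperplanes $\bar a_i\cdot z+\bar b_i=0$. Define
$$\Omega=\{z:\ \|z\|\le T,\ \ |a_i\cdot z+b_i|>1/T\text{ for all }i\}.$$
Each $a_i\cdot Z$ has density below $1/2$. With Markov's inequality this gives
$$\gamma(\Omega^c)\le r/T^2+N/T\le2/n.$$

For $z\in\Omega$, the numbers $a_i\cdot z+b_i$ and $\bar a_i\cdot z+\bar b_i$ have the same nonzero sign. If $|b_i|\le2T$, this is because they differ by at most $\eta(\sqrt rT+1)<1/T$. If $|b_i|>2T$, both have the sign of $b_i$. In particular, $\alpha(z)\in\Sigma$ for $z\in\Omega$.

*Step 2: an adapted basis.* We cannot use $\bar A$ in the linear part, because $B_\alpha:=VD_\alpha A$ may involve arbitrarily precise cancellations. Consider instead the subspaces of $\mathbb R^N$
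$$L_\alpha=\{D_\alpha V^\top u:u\in\mathbb R^k\},\qquad L=\sum_{\alpha\in\Sigma}L_\alpha,\qquad L^0=\sum_{\alpha\in\Sigma}(L_\alpha\cap\ker A^\top),$$
and the set
$$\mathcal B=\bigcup_{\alpha\in\Sigma}\{w\in L_\alpha:\|A^\top w\|\le1\}.$$
Choose a basis $w_1,\dots,w_{s_0}$ of $L^0$ from $\bigcup_\alpha(L_\alpha\cap\ker A^\top)$.

The function $\|A^\top w\|$ is a norm on each $L_\alpha/(L_\alpha\cap\ker A^\top)$. Hence the image of $\mathcal B$ in $L/L^0$ is compact, and it spans $L/L^0$. With $s=\dim L$, choose $w_{s_0+1},\dots,w_s\in\mathcal B$ whose images in $L/L^0$ have maximal absolute determinant. By Cramer's rule, every $w\in\mathcal B$ can be written as
$$w=\sum_{j\le s}\lambda_jw_j,\qquad|\lambda_j|\le1\ \text{ for }j>s_0. \tag{3}$$
Complete $w_1,\dots,w_s$ to a basis of $\mathbb R^N$ with coordinate vectors, and let $M$ be the matrix with rows $w_j^\top$.

*Step 3: rounding in this basis.* All rows of $G=MA$ have norm at most one, and the first $s_0$ rows vanish. Round $G$ to $\bar G$, which leaves the zero rows unchanged, and put $A'=M^{-1}\bar G$. By (3),
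$$\|(A'-A)^\top w\|\le\beta:=N\sqrt r\,\eta\le T^{-11/2}\qquad\text{for all }w\in\mathcal B.$$
Put $B'_\alpha=VD_\alpha A'$. By homogeneity, for every $\alpha\in\Sigma$ and $u\in\mathbb R^k$,
$$\|(B'_\alpha-B_\alpha)^\top u\|\le\beta\|B_\alpha^\top u\|.$$
So $B_\alpha^\top u\mapsto(B'_\alpha-B_\alpha)^\top u$ is a well defined linear map of norm at most $\beta$. Extend it by zero on the orthogonal complement of its domain, and call the extension $E_\alpha^\top$. Then
$$B'_\alpha=B_\alpha(I+E_\alpha),\qquad\|E_\alpha\|\le\beta. \tag{4}$$

*Step 4: the law changes little.* On the rounded cell with pattern $\alpha$, define
$$h(z)=VD_\alpha(A'z+b)+c.$$
For $z\in\Omega$ put $\psi(z)=(I+E_{\alpha(z)})z$. Since $\|\psi(z)-z\|\le\beta T<1/T$, we have $\alpha(\psi(z))=\alpha(z)$. Thus $\psi$ is injective on $\Omega$, and (4) gives $h=g\circ\psi$ on $\Omega$.

The density of $\psi_\#(\gamma|_\Omega)$ with respect to $\gamma$, at the point $\psi(z)$, is
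$$\frac{\exp\{(\|\psi(z)\|^2-\|z\|^2)/2\}}{|\det(I+E_{\alpha(z)})|}\le\exp(2\beta T^2+2\beta r)\le e^{1/n}.$$
It follows that both $g_\#\gamma$ and $h_\#\gamma$ are at least the measure $e^{-1/n}h_\#(\gamma|_\Omega)$. This measure has mass at least $1-3/n$, so $\mathrm{TV}(g_\#\gamma,h_\#\gamma)\le3/n$.

*Step 5: counting.* Each row of $M$ is a coordinate vector or has the form $u_j^\top VD_{\alpha_j}$, with $u_j\in\mathbb R^k$ and $\alpha_j\in\Sigma$. Fix $\bar A,\bar b,\bar G$ and, for each row, its coordinate index or its pattern $\alpha_j$. The number of choices is at most
$$(4T^8+1)^{N(2r+1)}(N+\Xi)^N\le\exp(CNr\log n).$$
Let $\theta=(V,u_1,\dots,u_N,b,c,t)$, which has $2kN+N+k+1\le p$ coordinates. The entries of $M=M(\theta)$ have degree at most two. Hence the maps
$$z\mapsto VD_\alpha\{t\operatorname{adj}(M(\theta))\,\bar Gz+b\}+c,\qquad\alpha\in\Sigma,$$
have coefficients of degree at most $2N$ and define a template. The map $h$ is its member with $t=1/\det M$. ∎

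We now replace $\gamma$ by a law with a polynomial density, as Chan et al. (2014) do in one dimension. The proof is in Appendix 5.1.

**Lemma 3.7.** *There is a law $\mu$ on a cube in $\mathbb R^r$ with $\mathrm{TV}(\mu,\gamma)\le1/n$, whose density on the cube is a positive polynomial $\varphi$ of degree at most $\Delta$, where $1\le\Delta\lesssim r\log(3rn)$.*

To describe the laws $h_\#\mu$ we need a reference measure on each flat. For a flat $F\subset\mathbb R^k$ of dimension $j$, let $I$ be the lexicographically first set of $j$ coordinates for which $y\mapsto y_I$ is a bijection from $F$ to $\mathbb R^j$. Let $\lambda_F$ be the measure on $F$ that corresponds to Lebesgue measure under this bijection. For $j=0$ it is a unit mass. Unlike surface measure, this choice produces no square roots.

Fix a template and a cell $R$ with $\mu(R)>0$. Let $\bar R$ be the intersection of its closure with the cube. This polytope is given by $N+2r$ fixed affine inequalities $\ell_i(z)\ge0$.

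Write $B=B_R(\theta)$, $c=c_R(\theta)$, $j=\operatorname{rank}B$ and $F=B\mathbb R^r+c$. Then $I$ is the first set of $j$ linearly independent rows of $B$. Let $J$ be the first set of $j$ columns with $\det B_{IJ}\ne0$. The change of variables $z\mapsto((Bz+c)_I,z_{J^c})$ shows that the image of $\mu|_R$ has $\lambda_F$-density
$$f_{R,\theta}(y)=\frac1{|\det B_{IJ}|}\int_{\Phi}\varphi(z)\,dz_{J^c},\qquad\Phi=\{z\in\bar R:Bz+c=y\}. \tag{5}$$
An empty determinant equals one, and a zero-dimensional integral is an evaluation. We use (5) for all $y\in\mathbb R^k$, so that $f_{R,\theta}=0$ off $F$.

**Lemma 3.8.** *Fix $R$ and $y$. There are at most $\Xi$ polynomials in $\theta$, of degree at most $2\Xi^2$, with the following property. On each set where their signs are constant, $\operatorname{rank}B_R(\theta)$ is constant and $f_{R,\theta}(y)=|u(\theta)/v(\theta)|$. Here $u$ and $v$ are polynomials of degree at most $2\Delta\Xi^4$, and $v$ has no zero on that set.*

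*Proof.* Let $H(\theta)$ be the matrix whose rows are the coefficient vectors of the following affine functions of $z$:
$$\ell_1,\dots,\ell_{N+2r},\qquad(Bz+c-y)_1,\dots,(Bz+c-y)_k,\qquad z_1,\dots,z_r,\qquad1.$$
It has $r+1$ columns and at most $N+4r+2$ rows. Our polynomials are its maximal minors. Fix their signs. Because $H$ contains an identity block, this fixes the signs of all its minors, and hence $j$, $I$ and $J$.

By (F2), the set of sign vectors in the range of $H(\theta)$ is also fixed. Consider those that are nonnegative on the rows $\ell_i$, zero on the rows of $Bz+c-y$, and positive on the last row. They are exactly the sign vectors of the points of $\Phi$. We therefore know which sets of inequalities occur as the tight set of a point of $\Phi$. These sets, ordered by reverse inclusion, correspond to the nonempty faces of $\Phi$. So the face lattice of $\Phi$ is fixed, together with the tight set of each face.

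If $\Phi$ is empty or has dimension below $e:=r-j$, then $f_{R,\theta}(y)=0$. Assume that it has dimension $e$.

Each vertex of $\Phi$ is the unique solution of $r$ equations, taken from its tight inequalities and from $Bz+c=y$. A valid choice of equations is recognized by a nonzero minor, so one choice works on the whole set under consideration. There are at most $\binom{N+2r+k}{r}\le\Xi$ vertices. By Cramer's rule, each is a vector of polynomials divided by one nonvanishing polynomial, all of degree at most $2Nr$.

Take the barycentric subdivision of $\Phi$. Its simplices are indexed by the flags of faces $\Phi_0\subset\dots\subset\Phi_e=\Phi$, where $\dim\Phi_i=i$. The corners $x_0,\dots,x_e$ of a simplex are the averages of the vertices of these faces. The simplex contributes
$$\big|\det\big((x_i-x_0)_{J^c}\big)_{i=1}^e\big|\int_{t_i\ge0,\ \sum t_i\le1}\varphi\Big(x_0+\sum_{i=1}^et_i(x_i-x_0)\Big)dt$$
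to the integral in (5).

Two flags that differ in one face give simplices on opposite sides of a common facet, so their determinants have opposite signs. Any two flags of a polytope are joined by a sequence of such moves. The face lattice therefore determines the signs of all these determinants, up to one common sign. Hence the integral in (5) is the absolute value of a fixed polynomial, of degree at most $r+\Delta$, in the coordinates of the vertices.

Clear denominators using the product of all vertex denominators, raised to the power $r+\Delta$, and include the factor $\det B_{IJ}$. This gives $u$ and $v$ of degree at most $(r+\Delta+1)\,2Nr\,\Xi\le2\Delta\Xi^4$. ∎

The next lemma constructs the sets on which two laws are compared.

**Lemma 3.9.** *Let $h_\theta$ and $h'_{\theta'}$ range over two templates, and put $Q_\theta=(h_\theta)_\#\mu$ and $Q'_{\theta'}=(h'_{\theta'})_\#\mu$. There is a jointly Borel family of sets $S_{\theta,\theta'}\subset\mathbb R^k$ such that*
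$$Q_\theta(S_{\theta,\theta'})-Q'_{\theta'}(S_{\theta,\theta'})=\mathrm{TV}(Q_\theta,Q'_{\theta'}). \tag{6}$$
*The family has at most $(m\Delta\Xi)^{Cp}$ traces on any $m\ge1$ points.*

*Proof.* For $0\le j\le r$, let $q_j(y)$ be the sum of $f_{R,\theta}(y)$ over the cells with $\operatorname{rank}B_R(\theta)=j$. Define $q'_j$ in the same way. Let $S_{\theta,\theta'}$ be the set of $y$ for which $(q_0(y),\dots,q_r(y))$ is lexicographically larger than $(q'_0(y),\dots,q'_r(y))$. By (5), this family is jointly Borel.

Fix $\theta,\theta'$, and let $\mathcal F$ be the finite set of image flats of the affine pieces of both maps. For $F\in\mathcal F$ put
$$F^\circ=F\setminus\bigcup\{F'\in\mathcal F:F\not\subset F'\}.$$
The sets $F^\circ$ are disjoint, and $\lambda_F(F\setminus F^\circ)=0$. Together they carry both laws.

Let $j=\dim F$. A flat of $\mathcal F$ that meets $F^\circ$ either equals $F$ or has larger dimension. On $F^\circ$ we therefore have $q_i=q'_i=0$ for $i<j$, and $q_j,q'_j$ are the $\lambda_F$-densities of the two laws. Within $F^\circ$, the set $S_{\theta,\theta'}$ contains $\{q_j>q'_j\}$ and is contained in $\{q_j\ge q'_j\}$. Summing over $F$ proves (6).

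Now fix $y_1,\dots,y_m$. We partition the space $\mathbb R^{2p}$ of pairs $(\theta,\theta')$ in three rounds.

1. Fix the signs of the polynomials of Lemma 3.8 for all points and all cells of both templates. There are at most $2m\Xi^2$ of them.
2. Within each part, fix the signs of the at most $4m\Xi$ polynomials $u,v$. Each difference $q_j(y_i)-q'_j(y_i)$ is now a fixed sum of at most $2\Xi$ rational functions, whose denominators have known signs.
3. Put each difference over a common denominator and fix the sign of its numerator. There are $m(r+1)$ numerators, of degree at most $4\Delta\Xi^5$.

The trace of $S_{\theta,\theta'}$ on the points is constant on each final part. By (F1), each round multiplies the number of parts by at most $(m\Delta\Xi)^{Cp}$. ∎

*Proof of Theorem 3.1.* Let $\mathcal S$ be the union of the families of Lemma 3.9 over all ordered pairs of templates in $\mathfrak F$. If $\mathcal S$ shatters $m$ points, then $2^m\le|\mathfrak F|^2(m\Delta\Xi)^{Cp}$. Use $\log m\le m/(4Cp)+\log(4Cp)$ and $k\le2(r\wedge d)$. The VC dimension $v$ of $\mathcal S$ then satisfies
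$$v\lesssim\log|\mathfrak F|+p\log(p\Delta\Xi)\lesssim\mathsf D+Nr\log n.$$
Apply (F3) to $\Pi Y_1,\dots,\Pi Y_n$ for each fixed $\Pi$, and then average over $\Pi$. This gives
$$\mathbb E\|P_n-P^*\|_{\mathcal S}\lesssim\sqrt{(\mathsf D+Nr\log n)/n}. \tag{7}$$

By Lemmas 3.6 and 3.7, every law in $\mathcal P_{N,r,k}$ is within $4/n$ of $h_\#\mu$ for a member $h$ of a template in $\mathfrak F$. So (6) gives, for all $Q,Q'\in\mathcal P_{N,r,k}$,
$$\mathrm{TV}(Q,Q')\le\sup_{S\in\mathcal S}|Q(S)-Q'(S)|+16/n.$$
If $P\in\mathcal P_{N,r,d}$, then $\Pi_\#P\in\mathcal P_{N,r,k}$. Averaging over $\Pi$ and using Lemma 3.5, we obtain
$$\mathrm{TV}(P,P')\le\|P-P'\|_{\mathcal S}+16/n\qquad\text{for all }P,P'\in\mathcal P_{N,r,d}. \tag{8}$$
The null set in Lemma 3.5 depends on the pair of laws. After averaging, however, (8) is a deterministic inequality for every pair, so it applies to the data-dependent $\hat P$.

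For any $P\in\mathcal P_{N,r,d}$, (2) and (8) yield
$$\mathrm{TV}(\hat P,P)\le2\|P-P_n\|_{\mathcal S}+\frac{17}n\le2\,\mathrm{TV}(P,P^*)+2\|P_n-P^*\|_{\mathcal S}+\frac{17}n.$$
Add $\mathrm{TV}(P,P^*)$, take the infimum over $P$, and apply (7). ∎

### 3.3 Proof of Theorem 3.2

We first construct exponentially many translates of one distribution. They are well separated, but all lie within bounded chi-square divergence of a common law. We then embed about $N(r\wedge d)$ copies of this family in a single hidden layer.

If $N<160$, then $\mathsf D$ is bounded. The model contains the Gaussian location family $\sigma(z_1)-\sigma(-z_1)+t$, and the two-point bound of order $n^{-1/2}$ for that family suffices. Assume $N\ge160$ and set
$$m=\lfloor N/20\rfloor,\qquad s=\lceil r/32\rceil,\qquad q=s\wedge d .$$
Then $m\ge8$, $s\le N/16$ and $s+q+3\le r$. Let $K\ge4$ be the largest power of two not exceeding $N/(4s)$, and put $M=K^s$. Since $K/2\ge2\vee N/(16r)$,
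$$mqs\log(K/2)\gtrsim\mathsf D. \tag{9}$$

For $x\in\{0,\dots,K-1\}$, let $\chi(x)=1$ if $x$ has an even number of binary ones, and $\chi(x)=-1$ otherwise. This is the Thue–Morse sign. We regard it as a function on $\mathbb Z_K$, where it has mean zero. The following elementary lemma is proved in Appendix 5.2.

**Lemma 3.10.**

*(a) If $h\not\equiv0\pmod K$, then $\rho(h):=K^{-1}\sum_{x\in\mathbb Z_K}\chi(x)\chi(x+h)\le1/2$.*

*(b) For $a\ge2$ and $l\ge1$, there are at least $a^{l/4}$ words of length $l$ over $a$ letters, any two of which differ in at least $l/8$ positions.*

For an integer $x$, let $x_0,\dots,x_{s-1}$ be the base-$K$ digits of $x\bmod M$, and define
$$f(x)=\frac1{4\sqrt s}\sum_{i=0}^{s-1}\chi(x_i).$$
Let $X$ be uniform on $\{0,\dots,M-1\}$, and let $\xi$ be an independent standard Gaussian. For an integer $0\le t\le M$, let $Q_t$ be the law of $(X+t,\ f(X)+\xi)$. Put $\bar Q=(Q_0+Q_M)/2$.

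**Lemma 3.11.** *For every $t$, $\int(dQ_t/d\bar Q)^2\,d\bar Q\le3$. Moreover, there are an absolute constant $c_0>0$ and a set $\mathcal T\subset\{0,\dots,M-1\}$, with $|\mathcal T|\ge(K/2)^{s/4}$, such that $\mathrm{TV}(Q_t,Q_{t'})\ge c_0$ for distinct $t,t'\in\mathcal T$.*

*Proof.* For each integer $t$, the variable $4f(X+t)$ is a normalized sum of $s$ independent uniform signs. Its even moments are at most those of a standard Gaussian. Hence
$$\mathbb E\{4f(X+t)\}^4\le3,\qquad\mathbb Ee^{4f(X+t)^2}\le\sqrt2.$$
Under $\bar Q$, the first coordinate is uniform on $\{0,\dots,2M-1\}$. Given its value $x$, the second coordinate is $\mathcal N(f(x),1)$. By the Cauchy–Schwarz inequality,
$$\int\Big(\frac{dQ_t}{d\bar Q}\Big)^2d\bar Q=2\,\mathbb Ee^{(f(X)-f(X+t))^2}\le2\,\mathbb Ee^{2f(X)^2+2f(X+t)^2}\le2\sqrt2.$$

By Lemma 3.10(b), we can choose $\mathcal T$ of the stated size so that all digits of its elements are even and any two elements differ in at least $s/8$ digits. Fix distinct $t,t'\in\mathcal T$.

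The $i$th digit of $X-t$ is $X_i-t_i-e_i\bmod K$, where the borrow $e_i\in\{0,1\}$ depends only on $X_0,\dots,X_{i-1}$. Write $e'_i$ for the borrows in $X-t'$. For $i\ne j$, averaging over the higher of the two digits gives
$$\mathbb E\,\chi((X-t)_i)\,\chi((X-t')_j)=0.$$
For $i=j$, this expectation equals $\mathbb E\rho(t_i-t'_i+e_i-e'_i)$. If $t_i\ne t'_i$, then $2\le|t_i-t'_i|\le K-2$, so the argument of $\rho$ is nonzero modulo $K$. Lemma 3.10(a) now gives
$$16\,\mathbb Ef(X-t)f(X-t')\le1-1/16.$$

Thus $\delta(X)=f(X-t)-f(X-t')$ satisfies $\mathbb E\delta(X)^2\ge1/128$ and $\mathbb E\delta(X)^4\le1$. By the Paley–Zygmund inequality, $|\delta(X)|\ge1/16$ with probability at least $2^{-16}$. Reducing the first coordinate modulo $M$ cannot increase total variation, so
$$\mathrm{TV}(Q_t,Q_{t'})\ge\mathbb E\,\mathrm{TV}\big(\mathcal N(\delta(X),1),\mathcal N(0,1)\big)\ge c_0.\qquad∎$$

*Proof of Theorem 3.2. Step 1: an auxiliary experiment.* By Lemma 3.10(b), there is a set $\mathcal W\subset\mathcal T^{[m]\times[q]}$ of at least $|\mathcal T|^{mq/4}$ arrays, any two of which differ in at least $mq/8$ entries. We have $|\mathcal W|\ge4$, and (9) gives $\log|\mathcal W|\gtrsim\mathsf D$. Define $\epsilon>0$ by
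$$\epsilon^2=\frac14\wedge\frac{\log|\mathcal W|}{48n}.$$

For $\omega\in\mathcal W$, let $\pi_\omega$ be the following law of a quadruple $(J,I,U,W)$. The pair $(J,I)$ is uniform on $[m]\times[q]$. Given $(J,I)=(j,i)$, the pair $(U,W)$ has law $(1-\epsilon)\bar Q+\epsilon Q_{\omega_{ji}}$.

For distinct $\omega,\omega'$, Lemma 3.11 gives
$$\mathrm{TV}(\pi_\omega,\pi_{\omega'})\ge c_0\epsilon/8. \tag{10}$$
The Kullback–Leibler divergence is at most the chi-square divergence, so the same lemma gives
$$\mathrm{KL}(\pi_\omega,\pi_{\omega'})\le\frac{\epsilon^2}{1-\epsilon}\max_{t,t'}\int\Big(\frac{dQ_t}{d\bar Q}-\frac{dQ_{t'}}{d\bar Q}\Big)^2d\bar Q\le12\epsilon^2. \tag{11}$$

*Step 2: a generator.* We use $s+q+3$ coordinates of $Z$. Discrete variables are obtained by cutting a coordinate at Gaussian quantiles.

* The first coordinate is cut into $3m$ intervals. It gives a uniform $J\in[m]$ and an independent $E\in\{0,1,2\}$ with probabilities $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$.
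* The second coordinate gives a uniform $I\in[q]$.
* The next $s$ coordinates give the digits of $X$.
* The next $q+1$ coordinates are called $\xi,\zeta_1,\dots,\zeta_q$.

Let $\Theta_i$ equal $0$, $M$ or $\omega_{Ji}$ according as $E=0$, $1$ or $2$. Put $U=X+\Theta_I$ and $W=f(X)+\xi$. Then $(J,I,U,W)$ has law $\pi_\omega$. For $\kappa\ge1$ define
$$Y_i=2MJ+\Theta_i+X+\kappa^{-1}\{f(X)+\xi\}+\kappa\zeta_i\,\mathbb I\{I\ne i\},\qquad i\in[q], \tag{12}$$
and put $Y_i=0$ for $i>q$. The last term of (12) masks every coordinate except the $I$th. This allows the same $X$ to be used in all coordinates.

Call $u(z)\mathbb I\{v(z)>0\}$ a *switch* if $u$ and $v$ are affine and $v\not\equiv0$. Almost surely, $Y$ is a constant plus a linear combination of switches with vector coefficients:

* The vector $(2MJ+\Theta_i)_{i\le q}$ is a step function of one coordinate and needs $3m-1$ switches.
* The term $X+\kappa^{-1}f(X)$ is a sum of $s$ step functions and needs $s(K-1)$ switches, shared by all coordinates.
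* The term in $\xi$ needs one switch.
* Each of the $q$ masks needs at most two.

The total is at most $3m+sK+s<N/2$.

A switch equals $\sigma(\lambda v+u)-\sigma(\lambda v)$ whenever $\lambda|v|>|u|$. This event has probability tending to one as $\lambda\to\infty$. For each fixed $\kappa$, the law of $Y$ is therefore a total variation limit of elements of $\mathcal P_{N,r,d}$.

*Step 3: comparing the experiments.* Define $Y'$ by
$$Y'_I=2MJ+U+W/\kappa,\qquad Y'_i=\kappa\zeta_i\ \text{ for }i\in[q]\setminus\{I\},\qquad Y'_i=0\ \text{ for }i>q.$$
Its law is $\mathcal K\pi_\omega$, for a Markov kernel $\mathcal K$ that depends on $\kappa$ but not on $\omega$.

Condition on everything except $\zeta_1,\dots,\zeta_q$. Then $Y_I=Y'_I$. The masked coordinates of $Y$ and of $Y'$ are independent Gaussians of variance $\kappa^2$, and their means differ by at most $2M(m+1)+|W|$. So the distance between the law of $Y$ and $\mathcal K\pi_\omega$ tends to zero as $\kappa\to\infty$.

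Conversely, the following rule does not depend on $\omega$, and it recovers $(J,I,U,W)$ from $Y$ with probability tending to one. Take $I$ to be the index $i\le q$ that minimizes $|Y_i|$. The nearest integer to $Y_I$ is $2MJ+U$, which determines $J$ and $U$ because $0\le U<2M$. The remainder, multiplied by $\kappa$, is $W$. Hence the laws of $Y$ inherit the separation (10), up to an error that tends to zero.

The set $\mathcal W$ is finite. Taking first $\kappa$ and then $\lambda$ large, we obtain laws $P_\omega\in\mathcal P_{N,r,d}$ such that
$$\mathrm{TV}(P_\omega,\mathcal K\pi_\omega)\le\frac1{8n},\qquad\mathrm{TV}(P_\omega,P_{\omega'})\ge\frac{c_0\epsilon}{10}\quad(\omega\ne\omega'). \tag{13}$$

*Step 4: conclusion.* The bound (11) also holds for the laws $\mathcal K\pi_\omega$. By (F4), every test between them has average error at least $1-1/4-1/2=1/4$. By (13), every test between the $P_\omega$ based on $n$ observations has average error at least $1/8$.

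Let $\hat P$ be any estimator. For each $\omega$, let $\ell_\omega\ge\mathrm{TV}(\hat P,P_\omega)$ be a measurable majorant that attains the outer expectation under $P_\omega$. Consider the test that selects a minimizer of $\ell_\omega$. When it fails to select the true $\omega$, (13) and the triangle inequality give $\ell_\omega\ge c_0\epsilon/20$. Therefore
$$\mathcal R_n(N,r,d)\ge c_0\epsilon/160\gtrsim\sqrt{\mathsf D/n}\wedge1.\qquad∎$$

## 4. Discussion and Future Directions

Up to logarithmic factors, a ReLU generator with one hidden layer is learned from $Nr(r\wedge d)/\varepsilon^2$ observations, and fewer do not suffice. Lemma 3.5 uses only that the generator is piecewise affine. Lemma 3.6 relies on there being a single hidden layer, so that the gates are half-spaces in the latent space. Several questions remain.

* Our bounds match up to constants only when $\log n\lesssim(r\wedge d)\log(eN/r)$. We do not know whether the term $Nr\log n$ is needed.
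* The teachers in (12) use weights of very different magnitudes. Well-conditioned or random teachers may be learnable from fewer observations.
* The estimator (2) is not computationally efficient. Given the lower bound of Chen, Li and Li (2022), an efficient method is likely to need further assumptions.

## 5. Appendix

### 5.1 Proof of Lemma 3.7

Put $h=\log(3rn)$ and $t=\lceil e^2h\rceil$. Let $\tau$ be the Taylor polynomial of $e^{-u}$ at zero of degree $t-1$. For $0\le u\le h$,
$$|\tau(u)-e^{-u}|\le h^t/t!\le(eh/t)^t\le e^{-7h}\le e^{-6h}e^{-u}.$$
So $\tau(z^2/2)$ is positive on $[-\sqrt{2h},\sqrt{2h}]$. Let $\mu_1$ be the law on this interval with density proportional to it.

The density of $\mu_1$ is at least $1-2e^{-6h}$ times that of a standard Gaussian conditioned on the interval. The Gaussian mass outside the interval is at most $2e^{-h}$. Hence
$$\mathrm{TV}(\mu_1,\mathcal N(0,1))\le2e^{-6h}+2e^{-h}\le3e^{-h}=1/(rn).$$
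The product $\mu=\mu_1^{\otimes r}$ has the required properties, with $\Delta=2rt$. ∎

### 5.2 Proof of Lemma 3.10

(a) We show, by induction over the powers of two $K\ge2$, that $\chi(x)\ne\chi(x+h)$ for at least a quarter of the residues $x$. The case $K=2$ is clear. Let $K\ge4$.

If $h$ is even, adding $h$ does not change the last binary digit. Deleting that digit reduces the claim to the shift $h/2$ modulo $K/2$.

If $h$ is odd, take $x\equiv1\pmod4$. Then $\chi(x)=\chi(x+1)$. Since $x+h$ is even, $\chi(x+h)\ne\chi(x+h+1)$. So there is a disagreement at $x$ or at $x+1$, and there are $K/4$ disjoint pairs of this form.

(b) This is the Gilbert–Varshamov argument. Take a maximal set of words with pairwise distances at least $l/8$. The Hamming balls of radius $l/8$ around them cover all $a^l$ words. Each ball has at most
$$a^{l/8}\sum_{i\le l/8}\binom li\le a^{l/8}\,2^{0.55\,l}\le a^{3l/4}$$
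elements, so the set has at least $a^{l/4}$ words. ∎
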